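# FEWEST DIMENSIONS, KEPT: MAXIMUM-MARGIN BILINEAR RECURRENT NETWORKS APPROACH A SMALLEST FAITHFUL REPRESENTATION ON LONG STRINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few irreducible representations of a finite group suffice to solve its word problem. We ask which ones the margin favours in a recurrent network, and whether gradient flow keeps them. We study bilinear networks, with one unconstrained matrix per symbol, fitted to all strings of one length over a generating alphabet with a no-op. The label is the product or, for groups of order at least 7, one accept bit. We prove that at any fixed sufficient width, as the length grows, the matrices of every maximum-margin network approach a faithful real representation of least dimension. This holds up to a common orthogonal factor and, for the accept bit, one constant coordinate. The group need not be abelian or solvable. When the symbols weakly share a recurrent matrix, an explicit score of the alphabet chooses among these representations. We also prove that on long strings gradient flow on all the weights keeps any irredundant faithful set forever, once it fits the data near that set with little norm to spare. When the alphabet is the whole group, the keeping condition is explicit and neither selection nor keeping depends on the width. We do not determine which set a run from small weights reaches.

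## 1 INTRODUCTION

The word problem of a finite group is a standard test of state tracking (Merrill et al., 2024). Its candidate features, the irreducible representations, are known before training, and trained networks use few of them (Chughtai et al., 2023). Anonymous (2027) trains recurrent networks on abelian groups with one bit per position. Most runs end with the dimension of a smallest generating set around the feature built first, and that feature is almost always kept. That paper leaves the smallest set as a conjecture. It proves the keeping in a model where the features are given and only their amplitudes and readouts move.

The usual account of what a classifier prefers is the margin, and the known result points the other way. On addition modulo a prime, a wide two-layer quadratic network of maximum margin uses every frequency (Morwani et al., 2024). Here we ask what the margin selects when the network is recurrent and every recurrent weight is free.

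Specifically, we study the bilinear network, which multiplies its state by one matrix per symbol. We fit it to all strings of one length $T$. Its **size** is its squared norm per symbol of the alphabet, once it is scaled to margin one. Our main result is that on long strings size counts dimensions. For every finite group $G$ and every generating alphabet with a no-op, the least size at a fixed sufficient width tends to the least dimension of a faithful real representation of $G$. The matrices that attain it approach such a representation, up to a common orthogonal factor (Theorem 3). With the accept bit as label, and $|G|\ge7$, one constant coordinate is added. So the margin selects one frequency for $\mathbb Z_p$, a generating set of $k$ characters for $\mathbb Z_p^k$, and the rotations of the icosahedron for $A_5$.

Several sets can have the least dimension. If the symbols weakly share a recurrent matrix, the alphabet ranks these sets by a score (Theorem 4). For abelian groups the score sums the squared multipliers by which Anonymous (2027) ranks features at the start of training.

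We then turn to keeping. For long strings, every faithful set with no redundant member has a region around it that gradient flow never leaves (Theorem 5). No weight is frozen and no constraint is imposed. When the alphabet is the whole group the condition is explicit, at every width: roughly, a network that fits the data keeps such a set if its size leaves less than one dimension to spare (Theorem 6).

The difficulty is that a margin fixes only the signs of the outputs and a floor under them. The matrices may be singular or expanding, the state may grow exponentially, and different blocks may dominate on different strings. Rank arguments do not help, since the signs between prefixes and suffixes can be realised in rank three for every group. We instead mix strings so that every part of the network cancels, except parts that obey a Perron–Frobenius theorem. We then show that these remaining parts cost one unit of size for each dimension of a faithful representation (Theorem 2).

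## 2 PROBLEM SETTING

### 2.1 The task

**Definition 1 (Word problem).** Fix a finite group $G$ with identity $e$ and $|G|\ge2$. An alphabet is a set $\Sigma$ of $n$ symbols, each naming an element $[s]\in G$. These elements generate $G$, and one symbol $o$, the **no-op**, names $e$. The state of a string $w=s_1\cdots s_T$ is $[w]=[s_1]\cdots[s_T]$. The **full alphabet** has exactly one symbol for each element.

The data are all strings of length $T$. They include every shorter string, padded with no-ops. A network returns a vector of logits $f(w)$, which is correct when $\langle y,f(w)\rangle>0$ for every $y$ in a set $Y_{[w]}$. We treat two heads together.

- The **state head** has $|G|$ logits, and $Y_g=\{\delta_g-\delta_c:c\ne g\}$, where $\delta_g$ is a unit vector.
- The **accept head** has one logit, with $Y_e=\{1\}$ and $Y_g=\{-1\}$ for $g\neq e$. With this head we assume $|G|\ge7$ throughout.

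### 2.2 The network and its size

A network $\theta=(A,h,U)$ of width $H$ has a real $H\times H$ transition matrix $A_s$ for each symbol, an initial row vector $h$ and a readout matrix $U$. It computes

$$f(w)=hA_wU,\qquad A_w=A_{s_1}\cdots A_{s_T}.\tag{1}$$

This is the second-order network of Giles et al. (1992) without its activation, used for state tracking by Ebrahimi & Memisevic (2025).

**Definition 2 (Margin, size).** The **margin** of $\theta$ at length $T$ is the least value of $\langle y,f(w)\rangle$ over $w\in\Sigma^T$ and $y\in Y_{[w]}$. Its **size** is $\|\theta\|^2/n$, where $\|\theta\|$ is the Euclidean norm of all the weights. A **maximum-margin network** has least size among the networks of its width with margin at least 1.

The logits are homogeneous of degree $T+2$ in $\theta$, so these networks maximise the margin at fixed norm. That margin is the one reached by global minimisers of the cross-entropy as weight decay vanishes (Wei et al., 2019). For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Distances between tuples $A$ are Euclidean.

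### 2.3 Representations and features

A **feature** is an irreducible real representation of $G$, taken orthogonal and up to equivalence. For an abelian group it is a character with its conjugate. For a set $S$ of features, $\rho_S$ is their direct sum and $\dim S$ is its dimension. The set is **faithful** if $\rho_S$ is injective.

**Definition 3 (Minimal, smallest).** A **minimal set** is a faithful set with no faithful proper subset, to which the trivial feature is added under the accept head. A **smallest set** is a minimal set of least dimension $d^*$.

Thus $d^*$ is the least dimension of a faithful real representation under the state head, and one more under the accept head.

**Definition 4 (Exact tuple).** For $H\ge\dim S$, the set $\mathcal M_S$ of **exact tuples** consists of those $A$ which, in some orthonormal basis, read

$$A_s=Z\rho_S([s])\oplus0\qquad(s\in\Sigma),\tag{2}$$

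where $Z$ is orthogonal and commutes with $\rho_S$.

The set $\mathcal M_S$ is compact. Data of one length cannot fix $Z$, because the readout can absorb $Z^T$.

## 3 WHAT A SOLUTION MUST CONTAIN, AND WHAT IT PAYS

### 3.1 Which sets suffice

Under the state head we call a set **complete** if it is faithful. Under the accept head we call it complete if it is faithful and contains the trivial feature, or if it contains every non-trivial feature.

The letter $\pi$ denotes an irreducible complex unitary representation, of dimension $d_\pi$. It is **outside** $S$ if it does not occur in the complexification of $\rho_S$.

**Lemma 1.** *(i) For each minimal set $S$, some $h$ and $U$ give the matrices $\rho_S([s])$ a margin of at least $q_0>0$ at every length.*

*(ii) No proper subset of a minimal set is complete. The complete sets of least dimension are the smallest sets.*

*(iii) Let $\theta$ have margin at least 1 at length $T$. Let $w\in\Sigma^T$ be a random string whose state is uniform on $G$. If $S$ is not complete, then*

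$$1\le|G|\,\|\theta\|^2\max_{\pi\text{ outside }S}\big\|\mathbb E\,A_w\otimes\pi([w])\big\|.\tag{3}$$

The margin holds on every string, so the distribution in (3) is ours to choose.

### 3.2 One unit of size for each dimension

**Definition 5 (Limit solution).** A tuple $A$ of $H\times H$ matrices is a **limit solution** if there are networks $\theta^i$ of bounded size, with margin at least 1 at lengths $T_i\to\infty$, such that $\|A^i_s-A_s\oplus0\|_F\to0$ for every $s$. Their widths may be any numbers $H_i\geq H$.

**Theorem 2.** *Fix $G$, the alphabet, the head and $H$.*

*(i) Every limit solution has $\|A_v\|_F^2\ge d^*$ for every non-empty string $v$.*

*(ii) A limit solution with $\sum_s\|A_s\|_F^2\le nd^*$ lies in $\mathcal M_S$ for a smallest set $S$.*

*(iii) For each minimal set $S$ with $\dim S\le H$, the set $\mathcal M_S$ has a neighbourhood in which every limit solution with $\sum_s\|A_s\|_F^2\le n\dim S$ lies in $\mathcal M_S$.*

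The proof, in appendices A.2 to A.4, splits each system $A\otimes\pi$ into irreducible parts. Some parts are sent to zero by a mixture of strings of one length. The others admit no cancellation, and each has a single dominant eigenvalue. Among these, the parts that decay along $v$ are all damped by one string that repeats $v$ at every state of the group. By (3), the representations that still have a part left form a complete set. The uniqueness of the dominant eigenvalue then lets us assign to each of their dimensions a separate eigenvalue of $A_v$. The product of these eigenvalues has modulus at least one, which bounds the norm.

## 4 WHAT THE MARGIN SELECTS

### 4.1 A smallest set

**Theorem 3.** *Fix $G$, the alphabet, the head and a width $H\ge d^*$. For each $T$ take any maximum-margin network. As $T\to\infty$, its size tends to $d^*$, and the distance of its transition matrices from $\bigcup_{S\text{ smallest}}\mathcal M_S$ tends to zero. For the full alphabet the same holds when the width $H\ge d^*$ varies arbitrarily with $T$.*

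Orthogonality, the group relations up to $Z$, and the vanishing of the spare dimensions are all conclusions. For $A_5$ with the state head, a maximum-margin network of any fixed width $H\geq3$ approaches a three-dimensional one. For $k$ counters of modulus $m\ge3$ it approaches $k$ planes whose characters generate the dual group, with one constant coordinate under the accept head. This gives a margin form of the conjecture in section 5.2 of Anonymous (2027), and extends it beyond abelian groups.

### 4.2 The alphabet chooses among the smallest sets

Standard cells share their recurrent weights across symbols. To model this, write $A_s=\kappa A_\circ+\Delta_s$ for a fixed $\kappa>0$, and measure the size on the weights $(A_\circ,\Delta,h,U)$. Define the **score** of a set by

$$\mu(S)=\sum_{\rho\in S}\Big\|\frac1n\sum_{s\in\Sigma}\rho([s])\Big\|_F^2.\tag{4}$$

**Theorem 4.** *Fix $G$, the alphabet, the head, $H\ge d^*$ and $\delta>0$. For every sufficiently small $\kappa>0$ and all $T\ge T_0(\kappa)$, the transition matrices of every maximum-margin network with shared weights lie within $\delta$ of $\mathcal M_S$, for some $S$ of largest score among the smallest sets.*

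The group thus fixes the dimension, and the alphabet ranks the sets of that dimension. Take $\mathbb Z_m^k$ with $k\ge2$, one advance symbol per counter and the no-op. By Lemma 2 of Anonymous (2027), the non-trivial characters whose mean over the alphabet has largest modulus are, up to conjugation, the $k$ counters and their sum, the symbol-blind count. Any $k$ of them generate. These $k+1$ sets are therefore the sets of largest score, and $k$ of them leave out a counter. For $\mathbb Z_3^3$, adding a backward symbol to each counter leaves only the set of the three counters.

For the symmetric group on $k\ge7$ points, written in adjacent transpositions and the no-op, the score prefers the standard representation to its twist by the sign. Appendix A.5 gives the calculations.

## 5 WHAT GRADIENT FLOW KEEPS

### 5.1 Every minimal set can be kept

Give the strings of length $T$ any positive probabilities $p_w$, the least being $p_{\min}$. Train all the weights of (1) by gradient flow, without weight decay, on the cross-entropy

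$$\mathcal L(\theta)=\sum_wp_w\log\Big(1+\sum_{y\in Y_{[w]}}e^{-\langle y,f(w)\rangle}\Big).\tag{5}$$

We say $\theta$ **fits** when $\mathcal L<p_{\min}\log2$. Then $\log(1+e^{-\gamma})=\mathcal L/p_{\min}$ defines a number $\gamma>0$, and we call $\gamma^{-1/(T+2)}\theta$ the **normalised network**. It has margin at least 1. By an argument of Lyu & Li (2020), repeated in appendix A.6, its size never increases.

**Theorem 5.** *Fix $G$, the alphabet, the head, a minimal set $S$ and $H\ge\dim S$. There is $\delta_0>0$ such that for every $\delta\in(0,\delta_0)$ there are $\varepsilon>0$ and $T_0$ with the following property, for all $T\ge T_0$ and all $p$.*

*Suppose that at time $t_0$ the network fits, and that the normalised network has size at most $\dim S+\varepsilon$ and transition matrices within $\delta_0$ of $\mathcal M_S$. Then at every time $t\ge t_0$ the network fits, and the normalised transition matrices are within $\delta$ of $\mathcal M_S$. The hypothesis holds on a non-empty open set of weights.*

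The conclusion is the counterpart of Lemma 4 of Anonymous (2027), with the transition matrices free. They could deform a feature, or build a replacement in the spare dimensions, and the theorem excludes both. It also covers minimal sets that are not smallest, such as the five-dimensional feature of $A_5$. A run can therefore stay away from the maximum margin forever, whatever its fixed width. For $\mathbb Z_3^3$ there are 234 minimal sets, and each has its own region.

### 5.2 Less than one dimension to spare

For the full alphabet, the features can be read from the Fourier transform of the weights, $\hat A(\pi)=|G|^{-1}\sum_gA_g\otimes\pi(g)$.

**Theorem 6.** *Take the full alphabet, any width and any $T\ge1$. Suppose that at time $t_0$ the network fits and the normalised network has size at most $D$. Put $\tau=(|G|^2D)^{-1/T}$. Say a feature is **held** when the normalised network has $\|\hat A(\pi)\|\ge\tau$ for a complex constituent $\pi$ of it.*

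*Then at every $t\ge t_0$ the held set is complete and has dimension at most $D/\tau^2$. If a minimal set $S$ is held at $t_0$ and $D/\tau^2<\dim S+1$, the held set equals $S$ at every $t\ge t_0$.*

For example, take $A_5$ with the state head and $T\ge142$. A network that fits with $D=3.5$ and holds a three-dimensional feature holds that feature, and no other, for the rest of training.

## 6 RELATED WORK

**Features of group tasks.** Morwani et al. (2024) derive Fourier features from the margin of two-layer networks. Marchetti et al. (2026) and He et al. (2026) analyse how two-layer networks acquire irreducible representations, and the former also construct recurrent solutions. By experiment, Larson (2026) relates the rank used by trained matrix memories to a minimal representation dimension. Zhang & Li (2026) find three-dimensional rotation codes at intermediate stages of gated networks trained on $A_5$. Shikder et al. (2026) characterise which groups a linear recurrence can express when its reachable states lie in a compact set of invertible elements. Our question is selection, and we assume neither bounded states nor invertibility.

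**Norm and dimension.** That a long product turns a Euclidean norm into a count is known for feed-forward networks: of frequencies (Gunasekar et al., 2018), of the ranks of Fourier coefficients (Lawrence et al., 2022), and of a nonlinear rank (Jacot, 2023). Here the matrices are tied across positions and switched by the input, so what has to be counted must first be found. Cohen-Karlik et al. (2023) prove a bias to low dimension for recurrences that do not depend on the input.

**Tools.** The alternative between cancellation and positivity is close to the study of invariant cones by Protasov (2010). Our contraction step is the classical one of Doeblin and Birkhoff (Birkhoff, 1957). The passage between graded and ungraded systems follows the theory of group-graded rings (Cohen & Montgomery, 1984).

## 7 CONCLUSION

On all strings of one large length, the norm of a bilinear recurrent network pays for each dimension of a faithful representation (Theorem 2). At a fixed sufficient width the maximum margin therefore selects a smallest set, and under weak sharing the alphabet ranks the smallest sets (section 4). Gradient flow keeps a minimal set once it fits near that set with little size to spare (section 5). Appendix B lists what these results leave open.

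## A PROOFS

**Notation.** The complexification of a feature is $\pi$, $\pi\oplus\bar\pi$ or $\pi\oplus\pi$, according as $\pi$ has real, complex or quaternionic type. In the last case $\pi$ commutes with an antiunitary map $J$ with $J^2=-1$.

### A.1 Lemma 1

Let $F$ be a faithful set with no faithful proper subset.

*(i)* Each $g\ne e$ fixes a proper subspace under $\rho_F$, so some unit row vector $x$ is fixed by no such $g$. For the state head take $h=x$, and let column $c$ of $U$ be $(x\rho_F(c))^\top$. For the accept head take $h=(x,1)$ and $U=(x,-b)^\top$, with $\max_{g\ne e}\langle x\rho_F(g),x\rangle<b<1$.

*(ii)* This is immediate for the state head. For the accept head it suffices to show that the non-trivial features not in $F$ have total dimension at least 2. Then $F$ alone is not complete, and the set of all non-trivial features has dimension above $d^*$. Suppose instead that there is at most one such feature, a sign character $\epsilon$.

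If $F$ has two members $\rho_1,\rho_2$, choose $z_i\ne e$ in the joint kernel of $F\setminus\{\rho_i\}$. The element $(e-z_1)(e-z_2)$ of the group algebra has a positive coefficient at $e$, and it vanishes in every feature other than $\epsilon$. So $\epsilon$ exists and the element is a non-zero multiple of $\sum_g\epsilon(g)g$. It has at most four terms, contrary to $|G|\ge7$.

If $F$ has one member, $G$ has at most three features and at most four conjugacy classes. The only groups of order at least 7 with at most four classes are the dihedral group of order 10 and $A_4$ (Burnside, 1911). The first has four features. The features of the second have dimensions 1, 2 and 3. Both contradict the supposition.

*(iii)* We find weights $c_{g,y}\ge0$ of sum 1 such that each coordinate $r_k$ of $r(g)=\sum_{y\in Y_g}c_{g,y}y$ has $\hat r_k(\pi):=\sum_gr_k(g)\pi(g)=0$ unless $\pi$ is outside $S$.

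If some $z\ne e$ lies in the kernel of $\rho_S$, choose $y\in Y_e$ with $-y\in Y_z$, and put weight $1/2$ on each. Otherwise the head is the accept head, and $S$ misses both the trivial feature and a non-trivial feature $\rho$. Take $r(g)=(\operatorname{tr}\rho(g)-\dim\rho)/(|G|\dim\rho)$, which is non-positive and vanishes at $e$.

The margin and Fourier inversion give

$$1\le|G|\,\mathbb E\langle r([w]),f(w)\rangle=\sum_k\sum_{\pi\text{ outside }S}d_\pi\operatorname{tr}\big(\hat r_k(\pi)^*\,\mathbb E[f_k(w)\pi([w])]\big).$$

The last expectation has norm at most $\|h\|\|U\|\,\|\mathbb E\,A_w\otimes\pi([w])\|$. Now use $\sum_k\|\hat r_k(\pi)\|\le2$, $\sum_\pi d_\pi^2=|G|$ and $2\|h\|\|U\|\le\|\theta\|^2$. □

### A.2 Cancellation, or one dominant eigenvalue

A **system** $V$ over a finite alphabet $X$ is a finite-dimensional complex vector space with an operator $V_x$, acting on the right, for each letter. Its **factors** are its composition factors, counted with multiplicity.

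A **mixture** is a non-zero formal sum $b=\sum_wc_ww$ of words of one length $L\ge1$, with $c_w\ge0$. It is **full** if $c_w>0$ for all $w\in X^L$. It **kills** $V$ if $V(b):=\sum_wc_wV_w=0$. A product of mixtures is a mixture, and a product of full mixtures is full. A system is **persistent** if no mixture kills it.

**Lemma 7.** *Let the $V_x$ span $\operatorname{End}V\ne0$ over $\mathbb C$, and let no full mixture kill $V$.*

*(a) There is $K$ such that $\sum_wc_w\|V_w\|\le K\|V(b)\|$ for every mixture $b$.*

*(b) The operator $a=\sum_xV_x$ has exactly one eigenvalue of largest modulus, counted with algebraic multiplicity. That modulus is $R(V):=\lim_L\big(\sum_{w\in X^L}\|V_w\|\big)^{1/L}>0$.*

*Proof.* Let $\mathcal A_L$ be the real span of the $V_w$ with $w\in X^L$. There are two cases.

- Some $\mathcal A_L$ contains a complex line. Multiplying that line by letters on both sides gives $\mathcal A_{L+2}=\operatorname{End}V$. Put $m=L+2$.
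- No $\mathcal A_L$ contains a complex line. Then every real functional on $\mathcal A_L$ is the restriction of a complex-linear functional. Put $m=1$.

**Smoothing.** Let $\Phi_L$ be the space of functions $w\mapsto\phi(V_w)$ on $X^L$ with $\phi$ a real-linear, real-valued functional. Define $\mathsf S:\Phi_{L+2m}\to\Phi_L$ by $\mathsf S\phi(w)=\sum_{x,z\in X^m}\phi(xwz)$.

Let $\phi\in\Phi_{L+2m}$ be non-negative and non-zero. Write $\phi=\operatorname{Re}\Lambda$ in the first case and $\phi=\Lambda$ in the second, with $\Lambda$ complex-linear. Then $\mathsf S\phi(w)=N(\Lambda,V_w)$, where $N(\Lambda,Y)$ is $\sum_{x,z}|\operatorname{Re}\Lambda(V_xYV_z)|$ in the first case and $\sum_{x,z}|\Lambda(V_xYV_z)|$ in the second.

For $Y\ne0$ the operators $V_xYV_z$ span $\operatorname{End}V$, over $\mathbb R$ in the first case and over $\mathbb C$ in the second. So $N$ vanishes only when $\Lambda$ or $Y$ does. By compactness $N(\Lambda,Y)\ge c\|\Lambda\|\|Y\|$ for some $c>0$. Also, $\mathsf S\phi$ comes from the functional $Y\mapsto\operatorname{Re}\Lambda(a^mYa^m)$. Put $t=c\|\Lambda\|$. There is thus a constant $K\geq1$, independent of $L$ and $\phi$, such that $\mathsf S\phi/t$ comes from a functional of norm at most $K$, and

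$$t\|V_w\|\le\mathsf S\phi(w)\le Kt\|V_w\|\qquad(w\in X^L).\tag{6}$$

For $\phi=0$, (6) holds with $t=0$.

**Part (a).** Stiemke's lemma says that finitely many real vectors either have a vanishing combination with all coefficients positive, or admit a functional that is non-negative on all of them and positive on one. So every $\Phi_{L+2m}$ has a non-zero non-negative element. Smoothing it gives a functional $\phi_0$ of norm at most $K$ with $\phi_0(V_w)\ge\|V_w\|$ on $X^L$. Apply $\phi_0$ to $V(b)$.

**Part (b).** By (a), $\|a^L\|\le\sum_{w\in X^L}\|V_w\|\le K\|a^L\|$, so $R(V)$ is the spectral radius of $a$. It is positive because the identity is a linear combination of the $V_x$. We may assume $\dim V\ge2$.

Suppose $\alpha\phi_0\le\phi\le\beta\phi_0$ in $\Phi_{L+2m}$. Apply (6) to $\phi-\alpha\phi_0$ and to $\beta\phi_0-\phi$. After smoothing, the one with the larger $t$ is at least $(\beta-\alpha)\mathsf S\phi_0/(2K)$. Hence $\alpha'\mathsf S\phi_0\le\mathsf S\phi\le\beta'\mathsf S\phi_0$, with $\beta'-\alpha'=\vartheta(\beta-\alpha)$ and $\vartheta=1-1/(2K)$.

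Take $\phi_0$ from (a) at length $1+2mj$. Put $Y_x=a^{mj}V_xa^{mj}$ and $\beta_x=\phi_0(Y_x)=\mathsf S^j\phi_0(x)$. The $\beta_x$ are non-negative, not all zero, and $O(\|a^{mj}\|^2)$. Every real functional $\phi$ of norm at most 1 lies between $-\phi_0$ and $\phi_0$ on words of this length. After $j$ smoothings, some number $\alpha$ satisfies $|\phi(Y_x)-\alpha\beta_x|\le2\vartheta^j\beta_x$ for all $x$. If $\beta_{x_0}$ is the largest $\beta_x$, taking the supremum over $\phi$ gives

$$\|Y_x-(\beta_x/\beta_{x_0})Y_{x_0}\|\le4\vartheta^j\beta_{x_0}.$$

The $V_x$ span, so the map $Y\mapsto a^{mj}Ya^{mj}$ is within $O(\vartheta^j\|a^{mj}\|^2)$ of a map of rank at most one. Its second singular value is the product of the two largest singular values of $a^{mj}$. The two largest eigenvalues of $a$ therefore satisfy $|\lambda_1\lambda_2|^{mj}=O(\vartheta^j\|a^{mj}\|^2)$. Letting $j\to\infty$ gives $|\lambda_2|\le\vartheta^{1/m}|\lambda_1|$. □

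### A.3 Grading by the state

Let each letter $x$ have a state $[x]\in G$. A system is **graded** if $W=\bigoplus_{g\in G}W^g$ and $W_x$ maps $W^g$ into $W^{g[x]}$. With $P_g$ the projection onto $W^g$, its **edges** are the operators $P_gW_x$. Its **graded factors** are the quotients of a maximal chain of graded subsystems. The **translate** $kW$ is the same system with $(kW)^{kg}=W^g$.

For any system $V$, let $V[G]=V\otimes\mathbb C[G]$. The letter $x$ sends $\xi\otimes g$ to $\xi V_x\otimes g[x]$, and the grading is by the second factor. We apply this to a real tuple $A$, acting on $\mathbb C^H$. Forgetting the grading,

$$A[G]\cong\bigoplus_\pi(A\otimes\pi)^{\oplus d_\pi}.\tag{7}$$

Left multiplication identifies $A[G]$ with each of its translates. By the Jordan–Hölder theorem, its multiset of graded factors is invariant under translation.

We use one published fact. *Let a finite family of complex matrices be not all zero. Suppose that for every $j\ge1$ its products of length $j$ have no common invariant subspace other than zero and the whole space. Then its products of length $L$ span the full matrix algebra for all large $L$.* Indeed, every power of the associated completely positive map is irreducible, so the map is primitive (Evans & Høegh-Krohn, 1978). Primitivity is equivalent to eventual spanning (Sanz et al., 2010).

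**Lemma 8.** *For each $A$ there is $\ell$ such that the following hold over the alphabet $X=\Sigma^\ell$. Each $g\in G$ is the state of a letter $x_g$. On each factor of $A[G]$, the letters all vanish or span the endomorphisms. On each graded factor, the edges all vanish or span the endomorphisms.*

*Proof.* The numbers of factors and of graded factors are bounded, and neither falls when $\ell$ is replaced by a multiple. Choose $\ell_0$ to maximise their sum. Its factors and graded factors then stay simple, in their respective senses, for every multiple $j\ell_0$.

On a graded factor, the edges and the projections generate all endomorphisms, by Burnside's theorem. The products of edges span an ideal of this simple algebra, so the edges vanish or act irreducibly. If they vanish for some $j\ell_0$, the factor has dimension one and they vanish for $\ell_0$. The edges for $j\ell_0$ are, apart from zeros, the products of $j$ edges for $\ell_0$.

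The published fact therefore applies to the letters on each factor and to the edges on each graded factor, unless they vanish. Take for $\ell$ a large multiple of $\ell_0$. Padding with no-ops supplies the $x_g$. □

From now on we work over this $X$. Lemma 7 applies to every persistent factor.

**Lemma 9.** *Let $W$ be a graded factor of $A[G]$, and let $V$ be a factor of $W$. Then $V[G]$ is a direct sum of translates of $W$, and $\|V_w\|$ and $\|W_w\|$ agree up to constants independent of $w$. At most one factor of $W$, counted with multiplicity, is persistent.*

*Proof.* We have $W[G]=\bigoplus_k\big(\bigoplus_gW^g\otimes kg\big)$, and the $k$-th summand is $kW$. So $W[G]$ is a direct sum of simple graded systems, and its graded subquotient $V[G]$ is a direct sum of some of them. A word acts on $V[G]$ with norm $\|V_w\|$, and on each translate with norm $\|W_w\|$. This proves the first two claims.

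Suppose $W$ has a persistent factor. Then $W$ is persistent, and its edges span $\operatorname{End}W$. We claim that no full mixture over the alphabet of edges kills $W$. Such a mixture would give $\sum_{g,w}c_{g,w}P_gW_w=0$, summed over all words of one length, with every $c_{g,w}>0$. Multiply by $P_g$ on both sides. The mixture $b_g=\sum_{[w]=e}c_{g,w}w$ then vanishes on $W^g$. Each $b_g$ preserves every component, so $\prod_gb_g$ kills $W$, a contradiction.

The sum of the edges is $a=\sum_xW_x$. By Lemma 7(b) for the edges, $a$ has exactly one eigenvalue of largest modulus on $W$. Each persistent factor $V$ contributes an eigenvalue of $a$ of modulus $R(V)=\lim_L(\sum_{w\in X^L}\|W_w\|)^{1/L}$. This is at least the spectral radius of $a$ on $W$, so there is only one such factor. □

### A.4 Theorem 2

Let $A$ be a limit solution and $v$ a non-empty string over $\Sigma$. Put $u=v^{\ell|G|}$, a word over $X$ with state $e$. For a graded factor $W$, let $r_g(W)$ be the spectral radius of $W_u$ on $W^g$, taken as zero if $W^g=0$.

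Call $W$ **strong** if $\prod_gr_g(W)\ge1$. Translation preserves this property. Call a factor $V$ of $A[G]$ strong if the graded factors of $V[G]$ are strong. By Lemma 9, this holds exactly when the graded factor it comes from is strong.

Let $N$ be the number of strong graded factors of $A[G]$. Let $m_\pi$ be the number of factors of $A\otimes\pi$ that are both persistent and strong. Since $A$ is real, $m_{\bar\pi}=m_\pi$. Let $S_v$ be the set of features whose constituents have $m_\pi>0$.

**Step 1: $S_v$ is complete.** Multiply together a killing mixture for each non-persistent factor of $A[G]$, and normalise. This gives a probability mixture $b$ that kills them all. Consider the word

$$z_j=\prod_{g\in G}\big(x_g\,u^j\,x_{g^{-1}}\big).$$

From any starting component, it applies $u^j$ once in each component. Hence $\|W_{z_j}\|\le C\prod_g\|W_u^j|_{W^g}\|$ for every graded factor $W$. If $W$ is not strong, this tends to zero.

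Let $\pi$ be outside $S_v$. Each factor of $A\otimes\pi$ is killed by $b$ or is not strong. So for large $j$, the operator $(A\otimes\pi)(bz_j)$ has spectral radius below 1. Some power $B$ of $bz_j$ then has $\|(A\otimes\pi)(B)\|\le1/4$ for all these $\pi$. Since $B$ is a fixed finite mixture, the networks of Definition 5 have $\|(A^i\otimes\pi)(B)\|\le1/2$ for large $i$.

Draw a string of length $T_i$ as $q_i$ independent words from $B$, then $x_g$ for a uniform $g$, then a bounded number of no-ops. Its state is uniform, and $q_i\to\infty$. If $S_v$ were not complete, (3) would give $1=O(2^{-q_i})$.

**Step 2: the count.** We show

$$\dim S_v\le\sum_\pi d_\pi m_\pi\le N\le\|A_v\|_F^2.\tag{8}$$

For the first inequality we need only that $m_\pi$ is even when $\pi$ is quaternionic. Then $A\otimes\pi$ commutes with an antilinear $J$ with $J^2=-1$. Take a maximal chain of $J$-invariant subsystems. Each quotient is either simple or of the form $V\oplus JV$ with $V$ simple. In the second case $JV$ is the conjugate of $V$, so both are counted or neither is. A simple quotient cannot be persistent: $J$ would preserve the dominant eigenline of Lemma 7(b), which is impossible when $J^2=-1$.

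The second inequality follows from (7) and Lemma 9.

For the third, the multiset of strong graded factors is invariant under translation. So $\prod_{W\text{ strong}}r_g(W)$ does not depend on $g$. Its product over $g$ is at least 1, so it is itself at least 1. The component of $A[G]$ at $e$ is $\mathbb C^H$, where $u$ acts as a power of $A_v$. The spaces $W^e$ are the successive quotients of an invariant flag in it. Thus $A_v$ has $N$ eigenvalues, counted with multiplicity, whose product has modulus at least 1. Their squared moduli sum to at least $N$, by the inequality of arithmetic and geometric means. Schur's inequality bounds this sum by $\|A_v\|_F^2$.

Steps 1 and 2 and Lemma 1(ii) prove part (i).

**Step 3: orthogonal systems.** Let the $O_s$ be orthogonal matrices, and put $M=n^{-1}\sum_{s\in\Sigma}O_s\otimes\pi([s])$. Suppose $O\otimes\pi$ has $m$ factors over $X$ to which Lemma 7 applies. They are unitary systems, so each has $R(V)=n^\ell$. The sum of the letters of $X$ acts as $(nM)^\ell$. Hence $M$ has at least $m$ eigenvalues of modulus 1. As $M$ is a contraction, they have $m$ independent eigenvectors.

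By strict convexity, such an eigenvector is an eigenvector of every $O_s\otimes\pi([s])$, with one common eigenvalue $\bar\zeta$. Written as a matrix $\Xi$, it satisfies $O_s\Xi=\Xi\,\zeta\pi([s])$. The system $O$ over $\Sigma$ is semisimple. It therefore has at least $m$ summands of the form $\zeta\pi$, where $|\zeta|=1$ and $\zeta$ may vary. Distinct pairs $(\zeta,\pi)$ give non-isomorphic summands, because the no-op acts by $\zeta$.

**Step 4: equality.** Suppose that $\dim S_v\ge d$ for every $v$, and that $\sum_s\|A_s\|_F^2\le nd$. Then for each symbol $s$ every term of (8) equals $d$. Equality in the last two inequalities of Step 2 makes $A_s$ normal, with $d$ eigenvalues of modulus 1 and the rest zero. So $A_s$ is orthogonal on a subspace of dimension $d$ and vanishes on its orthogonal complement.

Let $\Pi_s$ project onto that subspace. For any two symbols, (8) gives $\operatorname{tr}\Pi_s\Pi_{s'}=\|A_sA_{s'}\|_F^2\ge d$, so $\Pi_s=\Pi_{s'}$. Thus $A_s=O_s\oplus0$ in one orthonormal basis, with $O_s$ orthogonal.

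Take $v=o$. By Step 3, $O$ has at least $m_\pi$ summands $\zeta\pi$ for each $\pi$. Since $\sum_\pi d_\pi m_\pi=d$, these exhaust it. The matrix $Z=O_o$ is scalar on each summand, so it commutes with every $O_s$. The matrices $Z^{-1}O_s$ define a real orthogonal representation of $G$ with complexification $\bigoplus_\pi\pi^{\oplus m_\pi}$. It contains each member of $S_o$ and has dimension $\dim S_o$, so it is orthogonally equivalent to $\rho_{S_o}$. Hence $A\in\mathcal M_{S_o}$. With $d=d^*$ and Lemma 1(ii), this proves part (ii).

**Step 5: near an exact tuple.** Let $S$ be minimal and $A^*\in\mathcal M_S$, and use the alphabet that Lemma 8 gives for $A^*$. Let $\pi$ be outside $S$. Every factor of $A^*\otimes\pi$ is killed by a full mixture. Otherwise Step 3 would give a summand $\zeta\pi$ of $Z\rho_S$, and $\rho_S$ would contain $\pi$.

Multiply these mixtures over all factors and all such $\pi$. The product acts nilpotently on each $A^*\otimes\pi$, so a power $b^*$ of it kills each. It is a full mixture over $\Sigma$. Scale it so that every coefficient is at least 1. Then

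$$\|(A\otimes\pi)(b^*)\|<1\quad\text{for all $\pi$ outside }S$$

defines a neighbourhood of $A^*$.

Let $A$ be a limit solution in this neighbourhood, now with its own $\ell$ and $u$. Let $V$ be a persistent factor of $A\otimes\pi$, with $\pi$ outside $S$. When $j$ is a multiple of the length of $u$ over $\Sigma$, the power $(b^*)^j$ is a mixture over $X$ with coefficient at least 1 on a power of $u$. Since $V((b^*)^j)\to0$, Lemma 7(a) shows that $V_u$ has spectral radius below 1. By Lemma 9 so does $W_u$, for the corresponding graded factor. Thus $V$ is not strong.

So $S_v\subseteq S$ for every $v$. By Step 1 and Lemma 1(ii), $S_v=S$. Step 4 with $d=\dim S$ proves part (iii) on the union of these neighbourhoods. □

### A.5 Theorems 3 and 4

*Proof of Theorem 3.* For a minimal set $S$, take $h,U$ from Lemma 1(i), padded with zeros. The network

$$\big((1+\epsilon)\rho_S\oplus0,\ \epsilon h,\ \epsilon U\big)\tag{9}$$

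has size $\dim S+O(\epsilon)$ and margin at least $\epsilon^2(1+\epsilon)^Tq_0$. So maximum-margin networks exist, and their size is at most $d^*+o(1)$. At fixed width, every limit point of their transition matrices satisfies the hypothesis of Theorem 2(ii). Both claims follow.

For the full alphabet it remains to treat widths that tend to infinity. Parseval's identity reads

$$\frac1{|G|}\sum_g\|A_g\|_F^2=\sum_\pi d_\pi\|\hat A(\pi)\|_F^2.\tag{10}$$

Take any network with margin at least 1 and size at most $D$, and define $\tau$ and the held set as in Theorem 6. For uniform strings, $\mathbb E\,A_w\otimes\pi([w])$ is the $T$-th power of $\hat A(\pi)$. If the held set were not complete, (3) would give $1<|G|^2D\tau^T=1$.

Conjugate representations give the same singular values. For quaternionic $\pi$, each singular value has even multiplicity. So the top singular values of a held feature $\rho$, two of them in the quaternionic case, contribute at least $\tau^2\dim\rho$ to (10). In summary,

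$$\text{the held set is complete, and its dimension is at most }D/\tau^2.\tag{11}$$

For maximum-margin networks we may take $D\to d^*$, so that $\tau\to1$. The held set has dimension at least $d^*$, so everything in (10) other than those top singular values tends to zero. Discard it and invert the transform. This gives matrices $A'_g$ of rank at most $2|G|$, with $\|A_g-A'_g\|_F\to0$.

The real and imaginary parts of their rows and columns span a space of bounded dimension. Rotate this space into the first coordinates. Every subsequence then has a further subsequence converging to a limit solution in the sense of Definition 5, and Theorem 2(ii) applies. □

*Proof of Theorem 4.* Put $\bar A=n^{-1}\sum_sA_s$ and $\eta=n\kappa^2/(1+n\kappa^2)$. Minimising over $A_\circ$ for given $\theta=(A,h,U)$ gives the shared size $\|\theta\|^2/n-\eta\|\bar A\|_F^2$. It is at least $(1-\eta)\|\theta\|^2/n$. On $\mathcal M_S$ we have $\|\bar A\|_F^2=\mu(S)$. Let $\mu^*$ be the largest score of a smallest set.

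If the theorem fails, there are $\kappa_i\to0$, each with counterexamples at arbitrarily large $T$. Choose one at a length $T_i\ge i$ so large that two bounds hold:

- its shared size is at most $d^*-\eta_i\mu^*+\eta_i/i$, by (9);
- $n^{-1}\sum_s\|A_s\|_F^2\ge d^*-\eta_i/i$, by compactness and Theorem 2(i).

Subtracting gives $\|\bar A\|_F^2\ge\mu^*-2/i$. Also $\|\theta\|^2/n\le d^*+o(1)$. By Theorem 2(ii), a limit point lies in $\mathcal M_S$ for a smallest $S$, and $\mu(S)\ge\mu^*$. This contradicts the choice of the counterexamples. □

**The examples.** For $\mathbb Z_m^k$ with $m\ge3$, let $p$ be an odd prime dividing $m$, or $p=2$ if there is none. Real characters vanish in $\widehat G/p\widehat G$, which has dimension $k$. So, apart from the trivial feature, a smallest set consists of exactly $k$ planes. For $m=2$ it consists of $k$ lines. A feature contributes to (4) its dimension times the squared modulus of its character's mean over the alphabet. For $\mathbb Z_3^3$ with backward symbols, that mean is $4/7$, $1/7$ or $-2/7$, as the character reads one, two or three counters.

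For the symmetric group on $k\ge7$ points, the faithful representations of least dimension are the standard one $\rho$ and its twist by the sign. Their scores differ by $4n^{-2}\sum_{s\ne o}\operatorname{tr}\rho([s])$, and each trace is $k-3>0$.

### A.6 Theorems 5 and 6

**The normalised size does not increase.** We follow Lyu & Li (2020). Put $\omega(x)=\log(1+e^{-x})$ and $q_w=-\log\sum_{y\in Y_{[w]}}e^{-\langle y,f(w)\rangle}$. Then $\mathcal L=\sum_wp_w\omega(q_w)=p_{\min}\omega(\gamma)$. The loss does not increase, so a network that fits continues to fit. We have $\langle y,f(w)\rangle\ge q_w\ge\gamma$, so the normalised network has margin at least 1.

By homogeneity, $\langle\theta,\nabla q_w\rangle$ is $T+2$ times an average of the $\langle y,f(w)\rangle$, and so is at least $(T+2)q_w$. The ratio $|\omega'|/\omega=(1-e^{-\omega})/\omega$ is increasing in $x$. Therefore

$$\langle\theta,\dot\theta\rangle\ge(T+2)\sum_wp_w|\omega'(q_w)|\,q_w\ge(T+2)\,p_{\min}|\omega'(\gamma)|\,\gamma>0.$$

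Also $p_{\min}|\omega'(\gamma)|\dot\gamma=\|\dot\theta\|^2$. With the Cauchy–Schwarz inequality,

$$\frac{\dot\gamma}{\gamma}\ge(T+2)\frac{\|\dot\theta\|^2}{\langle\theta,\dot\theta\rangle}\ge(T+2)\frac{\langle\theta,\dot\theta\rangle}{\|\theta\|^2}.$$

So $\gamma^{-1/(T+2)}\|\theta\|$ does not increase.

*Proof of Theorem 5.* Choose $\delta_0$ so that the closed $\delta_0$-neighbourhood of $\mathcal M_S$ lies in the neighbourhood of Theorem 2(iii). Given $\delta$, there are $\varepsilon$ and $T_0$ such that no network with margin at least 1 at a length $T\ge T_0$ has both

$$\|\theta\|^2/n\le\dim S+\varepsilon\qquad\text{and}\qquad\delta\le\operatorname{dist}(A,\mathcal M_S)\le\delta_0.$$

Otherwise a limit of such networks, with $\varepsilon\to0$ and $T\to\infty$, would contradict Theorem 2(iii). From $t_0$ on, the normalised network moves continuously, has margin at least 1 and meets the size bound. Its distance from $\mathcal M_S$ therefore starts below $\delta$ and never reaches $\delta$.

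For the open set, fix a small $\epsilon$ and rescale (9) to margin 1. As $T\to\infty$, its transition matrices tend to $\rho_S\oplus0$ and its size tends to $\dim S+O(\epsilon^2)$. Enlarge $T_0$ so that the hypotheses on size and distance hold strictly. Multiply this network by a large number $c$. The result fits, and as $c\to\infty$ the ratio of $\gamma$ to its margin tends to 1. So for large $c$ all the hypotheses hold strictly, and hence in a neighbourhood. □

*Proof of Theorem 6.* The first claim is (11), applied to the normalised network at each time. For the second, the set of times at which all of $S$ is held is closed in $[t_0,\infty)$ and contains $t_0$. At such a time no other feature is held, by the bound on the dimension. Not being held is an open condition, so at nearby times the held set is contained in $S$. It is complete, so it equals $S$ by Lemma 1(ii). The set of times is thus also open, and it is all of $[t_0,\infty)$. □

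## B LIMITATIONS AND OPEN QUESTIONS

Our network is linear in its state. The results do not cover the LSTM, GRU and Elman cells of Anonymous (2027), and they do not prove that paper's conjecture about the course of training. Theorems 3 and 4 concern the global maximum of the margin. Theorems 5 and 6 start from a network that already fits. Which set a run from small weights reaches, and whether it enters one of these regions, is open.

We train on every string of one length. A label at every prefix makes the network inhomogeneous, and short strings can then dominate the margin (Katzhendler et al., 2026). Theorem 2 still constrains such networks, but our proof of keeping does not apply to them. We do not treat finite samples or Adam. Closeness to an exact tuple does not by itself give correctness at longer lengths.

For alphabets other than the full one, the thresholds on $T$ come from compactness and may depend on the width. Theorem 4 needs weak sharing, and it does not separate sets of equal score.
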